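# Learning and Filtering Deterministic Action Schemas from Randomly Missing or Noisy Observations: Algorithms and Cryptographic Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an agent must observe in order to learn a relational domain and track its state in polynomial time. We consider deterministic domains in which each fluent's next value depends on boundedly many fluents, and every fluent is sensed independently at every step. The deciding quantity is $V(L)$, the largest number of fluents at one time, up to $L$ steps back, on which one fluent depends.

If each fluent is seen with probability $p$ and $V(L)=O(\lambda^L)$ with $\lambda(1-p)<1$, our algorithm learns the rules and hidden connections between objects while tracking the whole state. With high probability it never predicts a wrong state, and it abstains only polynomially often in an infinite run. With noisy sensors the same holds if $V(L)\le e^{c\sqrt L}$ for one large constant $L$, where $c$ depends on the sensor. Hence any fixed informative sensor suffices for STRIPS schemas, conditional effects on hidden objects, and local quantified effects on grids, over a fixed vocabulary.

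Assuming exponentially strong pseudorandom generators of small locality, both conditions are tight in the worst case: the first in the rate $\lambda$, the second up to the constant $c$. Beyond them, tracking can require exponential time even when the schema is known.

## 1 Introduction

An agent in an unfamiliar world has two problems that feed each other. It needs the state to learn what its actions do, and it needs to know what its actions do to infer the state. Shahaf and Amir (2006) formalized this as *Simultaneous Learning and Filtering of Schemas* (SLAFS). Their algorithm records all consistent states and models in a DAG.

Updating this DAG is cheap, but querying it takes a SAT solver, and it grows with every step. One wrong observation can eliminate the true model. Their paper closes by asking about noise, about other representations, about the effects of observability and of the schema language, and about convergence.

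In this paper we answer these questions for deterministic domains with boundedly many parents per fluent and independent sensors. We count the full cost of inference. Our learner must predict the entire next state or abstain. Actions may depend on the true states and on the learner's earlier answers, though not on the raw sensor readings.

Let $V(L)$ be the width of the DAG that explains one fluent over $L$ steps of the true model. Our results are as follows.

| Sensor | Polynomial time, model unknown | Exponentially hard families exist, model known |
|---|---|---|
| Shows each fluent with probability $p$ | $V(L)=O(\lambda^L)$, $\lambda(1-p)<1$ | $V(L)=O(\lambda^L)$, for any $\lambda(1-p)>1$ |
| Noisy | $V(L)\le e^{c\sqrt L}$ for some large constant $L$ | $V(L)\le e^{C\sqrt L}$, for any given $L$ |

The algorithms are unconditional (Theorem 4.4). The lower bounds assume exponentially strong local pseudorandom generators (Theorem 5.3). The constants $c$ and $C$ depend on the sensor.

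Three consequences stand out. First, when $V$ is polynomial, every fixed informative sensor suffices, however weak. Second, wrong readings are far more harmful than missing ones. Missing readings permit some exponential growth, whereas under our assumption any noise makes every rate $\lambda>1$ hard in the worst case. Third, the barrier is computational. In the hard domains the readings do determine the state, yet no subexponential algorithm finds it, even if it sees 99% of the fluents at every step.

**Related Work** Amir and Chang (2008) obtain compact transition belief formulas for restricted propositional actions, and query them by logical inference. Safe action-model learning has guarantees for partially observed STRIPS (Le *et al.* 2024) and for fully observed conditional effects (Mordoch *et al.* 2024). Recent systems address noise and quantified effects (Jewett *et al.* 2026) or hidden predicates (Gösgens *et al.* 2026). We know of no earlier polynomial-time guarantee for exact tracking with general conditional and quantified effects at arbitrarily low observation rates.

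Our filter keeps one number per fluent, in the spirit of Boyen and Koller (1998). Their analysis, and that of block particle filters (Rebeschini and van Handel 2015), relies on random transitions that mix. Deterministic actions give no such mixing.

Critical observation rates are known for linear systems (Sinopoli *et al.* 2004). Closest to our setting, Bagnoli and Rechtman (1999) simulate a known cellular automaton and overwrite the observed cells. They relate the threshold of this method, numerically, to percolation and to the growth of the number of dependency *paths*. Our condition counts *ancestors*, which can be exponentially fewer, and our lower bounds concern all algorithms.

Our success criterion is that of KWIK learning (Li *et al.* 2008). Our hard domains adapt the alternating extraction of Dziembowski and Pietrzak (2008) to bounded fan-in, with every stored bit exposed at every step. We credit other tools where we use them.

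Section 2 states the problem, and Section 3 relates width to schema languages. Section 4 gives the algorithm and Section 5 the lower bounds.

## 2 A Reliable Learning and Filtering Problem

Consider $n$ lamps wired in a ring, in an order that the agent does not know. Pressing a button sets every lamp to an unknown function of itself and its two neighbors. After each press, the agent sees each lamp with probability $p$.

Even with the model in hand, propagating known values is a weak method. A lamp can remain unknown whenever some backward path of dependencies is entirely unseen. There are $3^L$ paths of length $L$, so the union bound asks for $p>2/3$. However, the lamp has only $2L+1$ ancestors $L$ steps back. We will see that this makes every $p>0$ sufficient.

**Definition 2.1 (domain)** *Let $P$ be a set of $n$ fluents and $A$ a set of ground actions. A state is an element of $\{0,1\}^P$. A **rule** consists of at most $k$ fluents, its parents, and a Boolean function of them. A **domain** assigns a rule to each pair $(a,f)\in A\times P$. The rule gives the value of $f$ after $a$ from the values of its parents before $a$.*

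An unaffected fluent is its own only parent. A failed action leaves the state unchanged, and the failure is not announced.

**Definition 2.2 (sensor)** *A sensor gives a reading $y$ from a finite set with rational probability $W(y\mid b)$ when a fluent has value $b$. Readings are drawn independently for all fluents and times.*

- *An **erasure sensor** shows $b$ with probability $p\in(0,1)$ and otherwise shows nothing.*
- *A **noisy sensor** has all $W(y\mid b)>0$ and $W(\cdot\mid0)\ne W(\cdot\mid1)$.*

*We write $Z=\sum_y\sqrt{W(y\mid0)W(y\mid1)}$, so that $Z<1$.*

A noisy sensor may both omit and flip values. The learner knows the sensor.

A run starts in an arbitrary unknown state $s_0$, with readings $y_0$. At step $t$, a controller chooses an action $a_t$. It may use $s_0,\dots,s_{t-1}$, the learner's earlier answers, and its own coins. The learner sees $a_t$, and either answers with a state or abstains. It then receives the readings $y_t$ of the new state $s_t$. There are no resets.

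**Definition 2.3 (reliable SLAFS)** *A learner is **$(M,\delta)$-reliable** if, for every initial state and controller, the following holds with probability at least $1-\delta$ over the whole infinite run. Every answer at a step $t$ equals $s_t$, and there are at most $M$ abstentions.*

## 3 Representing Models and Explanations

We describe the learner's initial knowledge by a list of model fragments.

**Definition 3.1 (candidates)** *A **candidate** assigns rules to some pairs $(a,f)$. It is **sound** if all of them are the domain's rules. The learner is given a list $\mathcal H$ of candidates, and every pair is covered by some sound candidate in the list.*

One can always take all single-rule candidates. There are $O(|A|n^{k+1})$ of them for constant $k$, and they assume nothing about which objects are connected.

A candidate *errs* at step $t$ if, for some $f$, its rule for $(a_t,f)$ applied to $s_{t-1}$ does not give $s_t(f)$. A step is *clean* for $H\subseteq\mathcal H$ if no member of $H$ errs at it.

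**Definition 3.2 (explanations and width)** *An **explanation** of $f$ over actions $a_1,\dots,a_L$ is a circuit with layers $C_0,\dots,C_L\subseteq P$, where $C_L=\{f\}$. For $j\ge1$, each $g\in C_j$ carries a rule for $(a_j,g)$, and $C_{j-1}$ is the set of all parents of these rules. Its **width** is $\max_j|C_j|$. We let $V(L)$ be the largest width of an $L$-step explanation made of the domain's own rules.*

For a family of domains, bounds on $V(L)$ are always uniform over the family.

**Schema Languages** A schema $\mathbf{causes}(a(\bar x),F,G)$ says that $a(\bar x)$ makes the literal $F$ true when $G$ holds. Shahaf and Amir define several languages. In $SL_0$, which contains STRIPS, $F$ and $G$ mention only $\bar x$. SL-H adds unknown static functions $h(\bar x)$, such as the bulb of a switch. SL-V adds quantified variables, and a further extension allows hidden functions of them.

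We allow all of these, provided that *every quantified variable is an argument of the effect $F$*. Matching $F$ to a fluent then binds all variables. Fix the vocabulary, that is, the predicate, action and function symbols with their arities. Then $k$ is constant, and the single-rule candidates are polynomially many in the number of objects.

Without hidden functions, a constant number of candidates suffices. Each one specifies a patterned rule for one action name, one predicate, and one pattern of equalities among their arguments.

**Proposition 3.3** *For a fixed vocabulary, $V(L)$ is bounded by a polynomial in $L$, independently of the number of objects, in each of these cases:*

1. *The schemas are in $SL_0$ or SL-H.*
2. *The predicates can be ordered so that each rule for $f$ reads only $f$ and fluents of earlier predicates.*
3. *The fluents lie on a grid of fixed dimension, boundedly many per site, and rules read only sites within bounded distance.*

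PROOF In case 1, an action changes and reads only the boundedly many fluents over its parameters and their hidden objects. So each backward step adds boundedly many fluents. In case 2, a backward path changes fluent fewer than $|Pred|$ times, where $Pred$ is the set of predicates. Each change is specified by a step and a parent, so $V(L)\le(1+kL)^{|Pred|}$. In case 3, all ancestors lie within distance $O(L)$. ∎

The learner need not know the order or the grid layout.

## 4 Learning Via Local Inference

**Algorithm Overview (see Figure 1)** Fix constants $L$ and $V$ with $V(L)\le V$. The learner keeps a set $H$ of surviving candidates and works in phases. In each phase it recovers a guess of the state and tests it. It then progresses the guess for as long as $H$ is *unanimous*, meaning that the survivors propose exactly one next value for every fluent. When a phase ends, it prunes $H$.

```
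PROCEDURE RELIABLE-SLAFS
 1: H = all candidates
 2: repeat J times                                  {one phase}
 3:    guess = RECOVER(H)
 4:    for i = 1, 2, ... do                         {one step}
 5:       receive the action
 6:       if H is not unanimous on guess then
             abstain, receive the readings, and go to 10
 7:       guess = its common successor
 8:       if i <= R'+1 then abstain, else answer guess;
             receive the readings
 9:       if i = R'+1 and TEST rejects the guesses
             of steps i = 1..R' then go to 10
10:    H = PRUNE(H)
11: abstain forever

PROCEDURE RECOVER(H)
 1: give every fluent the neutral message
 2: repeat R/L times
 3:    abstain for L steps, recording actions and readings
 4:    for all f in parallel do
 5:       E = first explanation of f over these actions
             that has width <= V and uses only rules from H
 6:       message of f = UPDATE(E, old messages, readings)
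             (neutral if there is no such E)
 7: return the value favored by each message
```

Figure 1: The learner. TEST, PRUNE and the parameters $J,R,R'$ are specified in Section 4.3.

Recovery is the main step. Each fluent carries a *message*, which has a *loss* relative to the fluent's true value. The neutral message has loss 1. A message that does not strictly favor the truth has loss at least 1. We design UPDATE so that

$$\mathbb E[\text{new loss of } f]\ \le\ \frac{\rho}{V}\sum_{g\in C_0}\text{old loss of } g \tag{1}$$

for a constant $\rho<1$.

In (1), the run and the old messages, of finite loss, are fixed. The expectation is over the readings of the $L$ steps. The explanation has width at most $V$ and is *faithful*: given the true values of $C_0$, it computes the true values of all its layers. It need not be right on other inputs, which is what allows us to filter with a model that has not been identified.

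### 4.1 Update with Missing Readings

A message is a distribution $q_f$ on $\{0,1\}$. Its loss is $-\log_2q_f(b)$, where $b$ is the true value. The neutral message is uniform.

Order the fluents. To *clamp* a distribution $\nu$ on $\{0,1\}^{C_j}$, generate the bits in order. Give a seen fluent its seen value. Draw an unseen fluent from $\nu$ conditioned on the bits already generated, using a fair coin if that condition has probability zero. Thus, for $z$ consistent with the readings, the clamped distribution is

$$\mu(z)=\prod_{g\text{ unseen}}\nu(z_g\mid z_{<g}).$$

UPDATE starts from $\mu_0=\prod_{g\in C_0}q_g$. For $j=1,\dots,L$, it pushes $\mu_{j-1}$ through the rules of layer $j$ to obtain $\nu_j$, and clamps $\nu_j$ to obtain $\mu_j$. It returns $\mu_L$.

EXAMPLE Let $\nu$ be uniform on the zero vector and $w$ unit vectors, and let the truth be zero. Bayesian conditioning lowers the loss from $\log_2(w+1)$ to about $\log_2((1-p)w+1)$, a bounded gain. Clamping lowers the expected loss by the factor $1-p$.

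**Lemma 4.1** *For an erasure sensor, (1) holds with $\rho=V(1-p)^L$.*

PROOF Let $z^j$ be the true values of layer $j$. By faithfulness, $\nu_j(z^j)\ge\mu_{j-1}(z^{j-1})$. The chain rule gives

$$-\log_2\nu_j(z^j)=\sum_{g\in C_j}-\log_2\nu_j(z^j_g\mid z^j_{<g}).$$

The quantity $-\log_2\mu_j(z^j)$ is the same sum restricted to unseen $g$. Each $g$ is unseen with probability $1-p$, independently of $\nu_j$. Hence

$$\mathbb E[-\log_2\mu_j(z^j)]\le(1-p)\,\mathbb E[-\log_2\mu_{j-1}(z^{j-1})].$$

Finally, $-\log_2\mu_0(z^0)$ is the sum of the old losses. ∎

The clamped distribution is the proposal distribution of likelihood weighting (Fung and Chang 1989). The calculation is a pointwise form of the chain-rule argument for Shearer's inequality (Chung *et al.* 1986).

### 4.2 Update with Noisy Readings

Put $\theta=\ln(4LV^2)/\ln(1/Z)$, and suppose that

$$(1+1/\theta)^{L-1}\ge\theta V. \tag{2}$$

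Condition (2) holds for large $L$ if $V\le e^{c\sqrt L}$ and $c^2<\frac12\ln(1/Z)$. Indeed, the logarithm of the left side is then at least $(1-o(1))\sqrt L\ln(1/Z)/(2c)$. That of the right side is at most $(1+o(1))c\sqrt L$.

A message is now a pair of odds $r_f(1)\in[0,\infty]$ and $r_f(0)=1/r_f(1)$. Its loss is $r_f(b)^{-1/2}$, where $b$ is the true value. The neutral odds are 1.

Take two inputs $u,u'\in\{0,1\}^{C_0}$ on which the explanation has different outputs. Let $D_j\subseteq C_j$ be the set on which their computations differ. Every $D_j$ is nonempty. Put $S_j=\sum_{i>j}|D_i|$, and call $j<L$ a *cut* if $S_j\ge\theta|D_j|$.

A cut always exists. If none of $1,\dots,L-1$ is a cut, then $S_{j-1}=S_j+|D_j|\ge(1+1/\theta)S_j$ for each of them. Since $S_{L-1}=1$, condition (2) gives $S_0\ge\theta V$, so 0 is a cut.

Take the last cut $j$. Let $Q(u,u')$ be the set of gates in layers $i>j$ at which the computations differ, and let $g$ be the first fluent of $D_0$. Both choices are symmetric in $u$ and $u'$. For a gate $e$, write $u(e)$ for its value on input $u$ and $y_e$ for its reading. Define

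$$T(u,u')=r_g(u_g)\prod_{e\in Q(u,u')}\frac{W(y_e\mid u(e))}{W(y_e\mid u'(e))}.$$

Then $T(u',u)=1/T(u,u')$. UPDATE returns

$$r_f(1)=\max_{u:\ \text{output }1}\ \ \min_{u':\ \text{output }0}T(u,u'),$$

where an empty maximum is 0 and an empty minimum is $\infty$. This is a tournament of pairwise tests in the style of Birgé (1983). The cuts ensure that the truth faces few *distinct* tests.

**Lemma 4.2** *For a noisy sensor, (2) implies (1) with $\rho=1/2$.*

PROOF Let $u^*$ be the true input and $b$ its output. We claim that $r_f(b)\ge\min_{u'}T(u^*,u')$, where $u'$ ranges over inputs with output $1-b$. For $b=1$ this is immediate. For $b=0$ we have $r_f(1)\le\max_{u'}T(u',u^*)$, and we take reciprocals.

Let $\mathcal Q$ be the family of distinct sets $Q(u^*,u')$. Bounding a maximum by a sum, the new loss is at most

$$\sum_{g\in C_0}r_g(u^*_g)^{-1/2}\sum_{Q\in\mathcal Q}\ \prod_{e\in Q}\sqrt{\frac{W(y_e\mid1-u^*(e))}{W(y_e\mid u^*(e))}}.$$

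By faithfulness and independence, the last product has expectation $Z^{|Q|}$.

Given $u^*$, the cut $j$ and the set $D_j$ determine the values of layer $j$ on input $u'$. So they determine all later layers, and hence $Q$. At most $LV^w$ pairs $(j,D_j)$ have $|D_j|=w$, and those that arise from a cut give $|Q|\ge\theta w$. Since $VZ^\theta=1/(4LV)$,

$$\sum_{Q\in\mathcal Q}Z^{|Q|}\le L\sum_{w\ge1}(VZ^\theta)^w\le\frac1{2V}.\qquad∎$$

### 4.3 Learning the Model

**Lemma 4.3** *Suppose that (1) holds, $V(L)\le V$, and $H$ contains all sound candidates. On a fixed run of $R$ steps that are clean for $H$, RECOVER returns the final state with probability at least $1-n\rho^{R/L}$.*

PROOF The true explanations are available, so line 5 of RECOVER always finds one. Its choice does not depend on the readings, and it is faithful because the steps are clean. By (1), each block of $L$ steps multiplies the largest expected loss by at most $\rho$. Apply Markov's inequality and a union bound over the fluents. ∎

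**Theorem 4.4** *Fix $k,L,V$ and a sensor. Suppose that either*

- *(E) it is an erasure sensor and $V(1-p)^L<1$, or*
- *(N) it is a noisy sensor and (2) holds.*

*Let $0<\delta\le1/2$. On every domain with $V(L)\le V$, given candidates as in Definition 3.1, RELIABLE-SLAFS is $(M,\delta)$-reliable. Under (E),*

$$M=O\!\left(|\mathcal H|\,\log\frac{|\mathcal H|}{\delta}\,\log\frac{n|\mathcal H|}{\delta}\right).$$

*Under (N), $M$ is polynomial in $n$, $|\mathcal H|$ and $\log(1/\delta)$. Time per step and memory are polynomial in $n$, $|\mathcal H|$ and $1/\delta$, and do not depend on the length of the run.*

PROOF We choose $J$ at the end. Put $\delta'=\delta/(6J)$. Take a multiple $R=O(\log(n/\delta'))$ of $L$ with $n\rho^{R/L}\le\delta'$. A phase has at most $R+R'+2$ abstentions, so we set $M=J(R+R'+2)$.

*Timing.* Fix $s_0$ and the controller's coins, and let $\mathcal F_t$ be generated by $y_0,\dots,y_t$. Answers through step $t-1$ are $\mathcal F_{t-2}$-measurable, and therefore so are $a_t$ and $s_t$. Given $\mathcal F_{t-2}$, the entries of $y_{t-1}$ and $y_t$ are thus independent readings of fixed states.

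Whether the learner abstains at step $t$ is also $\mathcal F_{t-2}$-measurable. An answer rests on the phase's set $H$, its recovered guess, and its test. Because of the extra abstention in line 8, all three use readings at least two steps old.

Finally, the $R+R'$ steps after the start of a phase are all abstentions, even if the phase ends early. Given the history at that start, their actions and states are fixed. So Lemma 4.3 applies to each phase.

*TEST.* Under (E), reject if a reading contradicts a guess. Correct guesses always pass. If all $R'$ guesses are wrong, they pass with probability at most $(1-p)^{R'}$, which is at most $\delta'$ for some $R'=O(\log(1/\delta'))$.

Under (N), the two sensor distributions differ, so some function $\psi$ of a reading has $\mathbb E[\psi(y)\mid b]=b$ for both $b$. For a guessed bit $\hat b$, the quantity $\hat b+(1-2\hat b)\psi(y)$ has mean 1 if the bit is wrong and 0 otherwise. Sum it over all $nR'$ guessed bits, and reject if the sum exceeds $R'/2$. Take $R'=O(n\log(1/\delta'))$. By Hoeffding's inequality, all-correct guesses are rejected with probability at most $\delta'$. The same bound holds for passing when every guessed state is wrong.

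*PRUNE.* We arrange the following property, with probability at least $1-\delta/2$, for a suitable $\tau$:

(∗) No sound candidate is deleted, and a candidate that survives a pruning has erred at no more than $2\tau$ abstention steps.

Under (E), delete a candidate if, at some abstention step, the parents and the result of one of its rules were all seen and violated the rule. Sound candidates survive. Given $\mathcal F_{t-2}$, an error at step $t$ is exposed with probability at least $p^{k+1}$. Take $\tau=\lceil p^{-k-1}\ln(4|\mathcal H|/\delta)\rceil$. A candidate survives $\tau$ erring abstention steps at odd times with probability at most $\delta/(4|\mathcal H|)$, and likewise at even times. A union bound gives (∗).

Under (N), we use unbiased estimates, as is usual for attribute noise (Shackelford and Volper 1988). The indicator that a rule is violated is a multilinear polynomial in at most $k+1$ bits. Substitute $\psi$ of the corresponding reading for each bit, and sum over the candidate's rules for $a_t$. Given $\mathcal F_{t-2}$, this is an unbiased estimate of the number of violated rules. Its error is at most $c_1n$ for a constant $c_1$. Delete the candidate if its estimates, summed over all abstention steps so far, exceed

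$$\tau=2c_1n\sqrt{2M\ln(8|\mathcal H|/\delta)}.$$

Over the first $M$ abstentions, the estimation errors at odd times are martingale differences, and so are those at even times. Apply the maximal Azuma inequality to both, for every candidate. With probability at least $1-\delta/2$, all cumulative errors are at most $\tau$ in absolute value. This gives (∗).

*Correctness.* Exclude the failure of (∗). In each phase, also exclude the failure described in Lemma 4.3 and the two failures of TEST. The total probability excluded is at most $\delta/2+3J\delta'=\delta$.

Since $H$ contains the sound candidates, a unanimous step applies the true transition function to the guess. So a guess that is once right stays right throughout its phase. If the test passes, some tested guess was right. Hence all answers are right.

Now consider a phase that ends. If its recovery steps were clean, then its guess was right and could not be rejected. It therefore ended at line 6, with candidates disagreeing on the true state. So in every case, some member of $H$ erred at an abstention step of the phase. Charge the phase to that candidate. By (∗), at most $|\mathcal H|(2\tau+1)$ phases end.

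Choose $J>|\mathcal H|(2\tau+1)$, so that line 11 is never reached. Under (E) this gives the stated $M$. Under (N), $\tau$ grows with $J$ only as $\sqrt{J\log J}$, so some $J$ polynomial in $n$, $|\mathcal H|$ and $\log(1/\delta)$ suffices.

*Complexity.* An explanation has at most $LV$ gates, so exhaustive search tries at most $|\mathcal H|^{LV}$ choices. UPDATE performs a bounded number of rational operations. Bit lengths therefore grow by at most a constant factor in each of the $O(\log(n/\delta'))$ blocks, and stay polynomial. Only readings at or just before abstention steps need to be kept. ∎

**Corollary 4.5** *Fix a vocabulary, and consider schemas whose quantified variables are all arguments of their effects. Reliable SLAFS is possible with polynomially many abstentions and polynomial time per step, with schemas and hidden functions unknown, in these cases:*

1. *The sensor is an erasure sensor, $V(L)=O(\lambda^L)$, and $\lambda(1-p)<1$.*
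2. *The sensor is any fixed erasure or noisy sensor, and $\ln V(L)=o(\sqrt L)$. This includes all cases of Proposition 3.3.*

*In either case, with an erasure sensor, no hidden functions and constant $\delta$, there are only $O(\log n)$ abstentions.*

PROOF Take $L$ to be a large constant, and use the candidates of Section 3. ∎

The last bound is optimal. If nothing ever changes and $s_0$ is uniform, it takes $\Omega(\log n)$ steps to see every fluent once.

## 5 Lower Bounds

With unlimited computation, width does not matter. Fix a known domain and an action sequence. A run that differs from the true run at time $t$ differs from it at every earlier time. By the Bhattacharyya bound, its likelihood reaches that of the true run with probability at most $Z^t$. So maximum likelihood finds $s_t$ with error probability at most $2^nZ^t$. We now show that efficient algorithms cannot do the same.

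**Definition 5.1** *An **$(r,d)$-generator** is a family of maps $G:\{0,1\}^N\to\{0,1\}^{rN}$ in which each output depends on at most $d$ inputs, with the following property. For some $\alpha\in(0,1]$ and all large $N$, no circuit of size $2^{\alpha N}$ distinguishes $G$ of a uniform input from a uniform string with advantage above $2^{-\alpha N}$.*

**Assumption A** For every $r$ there is an $(r,d(r))$-generator, for some constant $d(r)$.

**Assumption B** Assumption A holds with $d(r)=r^{o(1)}$.

Assumption A follows from its case $r=2$ by composition. Applebaum (2017) derives such generators from exponentially hard, almost regular, local one-way functions. Random local functions in the style of Goldreich (2000) are candidates for Assumption B, even with $d$ independent of $r$. Against linear tests, this is known unconditionally with $d=5$ (Mossel *et al.* 2003).

**Definition 5.2** *A family of one-action domains, with distributions on their initial states, is **opaque** for a sensor if the following holds for some $\varepsilon>0$ and all large members. For every $t\le2^{\varepsilon n}$, every circuit of size at most $2^{\varepsilon n}$ that estimates $s_t$ from $y_0,\dots,y_t$ is wrong on at least $\varepsilon n$ fluents, with probability at least $1-2^{-\varepsilon n}$.*

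The circuit may depend on the entire domain. Opacity rules out polynomial reliable learners, since such a learner outputs $s_t$ with probability at least $(1-\delta)/(M+1)$ for some $t\le M+1$.

**Theorem 5.3** *In each case below there is an opaque family given by one fixed finite set of schemas, with one parameterless action and all quantified variables in the effects.*

1. *Under Assumption B: for every erasure sensor and every $\lambda>1/(1-p)$, a family with $V(L)=O(\lambda^L)$.*
2. *Under Assumption A: for every noisy sensor and every given $L$, a family with $V(L)\le e^{C\sqrt L}$, where $C$ does not depend on $L$.*
3. *Under Assumption A: for every noisy sensor and every $\lambda>1$, a family with $V(L)=O(\lambda^L)$.*

### 5.1 The Domains

The domain stores a pseudorandom string for $\ell$ steps, hashes it to a short seed, and expands the seed again. Every operation is local, so some seed bits leak in every round. We must show that this leakage does not accumulate.

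**Parameters** Fix $\ell\ge1$. Let $\kappa=\lceil25(1-p)^{-\ell}\rceil$ for an erasure sensor, and $\kappa=25$ for a noisy one. Take an $(r,d)$-generator $G$ with $r=2\kappa$, and put $\Delta=\lfloor\alpha N/4\rfloor$.

Choose the least integer $B$ with $2^{-B}\le\alpha/32$ and, in the noisy case, $B\ge2\ell\log_2\Gamma$. Here $\Gamma$ is the largest ratio $W(y\mid b)/W(y\mid1-b)$. Then $B\ge5$, and for large $N$,

$$(1+2^{-B})^N\le2^{\Delta/4}. \tag{3}$$

Let $m=\kappa B$ and $\mathbb F=GF(2^m)$. Let $\pi:\mathbb F\to\{0,1\}^B$ be a surjective $GF(2)$-linear map. Only $N$ and $\Delta$ grow.

**Rounds** A *seed* is an $N\times B$ bit matrix. Apply $G$ to each column, and divide the $rN$ resulting rows into $N$ groups of $r$. Each group has $2m$ bits, which we read as a pair $(X_v,K_v)\in\mathbb F^2$. Call this map $\hat G$.

A *round value* has two halves, $(X^0,K^0)$ and $(X^1,K^1)$, each in $(\mathbb F^2)^N$. Half $\sigma$ of the next round value is $\hat G(z^\sigma)$, where

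$$z^\sigma_v=\pi\big(X^\sigma_v\cdot K^{1-\sigma}_v\big).$$

**Fluents** The objects are $v=1,\dots,N$. There are $\ell$ stages, each holding a round value in unary predicates. Each $K^\sigma_v$ is stored in binary. For an erasure sensor, so is each $X^\sigma_v$. For a noisy sensor, $X^\sigma_v$ is stored in $2^m$ fluents, exactly one of which is true. Invalid encodings are decoded as 0.

The action copies each stage to the next. It fills the first stage with the round value that follows the one in the last stage. Initially, the stages hold independent uniform round values. The run thus consists of $\ell$ independent *threads* of rounds, and each round value is read at most $\ell$ times.

The new value at $v$ depends on at most $rd$ objects, which we name by static functions $h_1(v),\dots,h_{rd}(v)$. Another $r2^d$ static predicates hold the truth tables of the $r$ outputs of $G$ in group $v$. Every object then follows the same rules, so one finite set of quantified schemas serves for all $N$.

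Let $\Pi$ be the number of predicates, so that $n=\Pi N$. A backward path changes object at most once in any $\ell$ steps. Hence

$$V(L)\le\Pi\,(rd+1)^{\lceil L/\ell\rceil}. \tag{4}$$

### 5.2 Proof of Opacity

Call a distribution *dense* if it is pointwise at most $2^\Delta$ times the uniform distribution on its space. Marginals of dense distributions are dense. Let $Y_v$ denote $\ell$ readings of the fluents that store $X_v$.

**Lemma 5.4** *There is a function $\gamma_v\in(0,1]$ of $Y_v$, whose distribution does not depend on $X_v$, with two properties. If $X_v$ is uniform, every value has posterior probability at most $\gamma_v$. Also, $\mathbb E[\gamma_v^{1/12}]\le2^{-2B}$.*

PROOF For erasures, take $\gamma_v=2^{-e}$, where $e$ counts the bits that are never seen. With $q=(1-p)^\ell$ we have $qm\ge25B$, so

$$\mathbb E[\gamma_v^{1/12}]=\big(1-q(1-2^{-1/12})\big)^m\le\exp(-0.056\cdot25B)\le2^{-2B}.$$

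For noise, two encodings differ in two fluents. Their likelihoods therefore differ by a factor of at most $\Gamma^{2\ell}\le2^B$. Take $\gamma_v=2^{B-m}=2^{-24B}$. ∎

The next lemma shows that hashing repairs the leakage. Its second-moment step follows two-source extraction (Chor and Goldreich 1988).

**Lemma 5.5** *Let $(X,K)$ be dense, let $Y$ be the readings of $X$, and let $K'\in\mathbb F^N$ be dense and independent of these. Put $z_v=\pi(X_vK'_v)$. The distribution of $z$ given $(K,Y,K')$ has expected total variation distance at most $2^{1-\Delta/2}$ from the set of dense distributions.*

PROOF Let $\Pr$ be the actual law of $(X,K,Y)$, and $U$ its law when $(X,K)$ is uniform. Then $\Pr\le2^\Delta U$ pointwise. Call $(K,Y)$ *typical* if $\Pr(K,Y)\ge2^{-\Delta}U(K,Y)$. Atypical pairs have total probability at most $2^{-\Delta}$. For a typical pair, $\Pr(X\mid K,Y)\le2^{2\Delta}U(X\mid K,Y)$. So for every set $S$ of objects,

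$$\max_x\Pr(X_S=x\mid K,Y)\le2^{2\Delta}\prod_{v\in S}\gamma_v. \tag{5}$$

Fix a typical pair. Let $\chi$ be a character of the seed space, and let $S$ be the set of rows on which it is nontrivial. Put $b_\chi=\mathbb E[\chi(z)\mid K,Y,K']$.

Expand $b_\chi^2$ using two conditionally independent copies $X$ and $\tilde X$. If $K'$ is uniform, the terms $\pi((X_v+\tilde X_v)K'_v)$ are independent given $X,\tilde X$, and each is uniform unless $X_v=\tilde X_v$. The mean of $b_\chi^2$ is then $\Pr(X_S=\tilde X_S\mid K,Y)$, which (5) bounds. A dense $K'$ raises this mean by a factor of at most $2^\Delta$. Since also $b_\chi^2\le1$, and $\min(1,x)\le x^{1/12}$,

$$\mathbb E_{K'}[b_\chi^2]\le2^{\Delta/4}\prod_{v\in S}\gamma_v^{1/12}.$$

By Parseval's identity, $\Psi:=2^{NB}\sum_z\Pr(z\mid K,Y,K')^2$ equals $\sum_\chi b_\chi^2$. At most $2^{B|S|}$ characters have a given $S$. The $\gamma_v$ are independent whatever the law of $X$. So Lemma 5.4 and (3) give

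$$\mathbb E[\Psi\cdot\mathbf 1_{\text{typical}}]\le2^{\Delta/4}\prod_v\big(1+2^B\,\mathbb E[\gamma_v^{1/12}]\big)\le2^{\Delta/2}.$$

Seeds of conditional probability above $2^{\Delta-NB}$ have total mass at most $2^{-\Delta}\Psi$. Moving their excess mass to other seeds gives a dense distribution. The expected distance is therefore at most $2^{-\Delta}+2^{-\Delta/2}$. ∎

The following is the dense model theorem (Reingold *et al.* 2008; Dziembowski and Pietrzak 2008). We include its standard proof to fix the parameters.

**Lemma 5.6** *For large $N$ and every dense seed distribution $D$, some dense distribution $D'$ cannot be distinguished from $\hat G(D)$ with advantage above $2^{-\Delta}$ by circuits of size $2^\Delta$.*

PROOF Suppose not. By the minimax theorem, some mixture of such circuits and their complements has mean on $\hat G(D)$ at least $2^{-\Delta}$ above its mean on every dense distribution. By Hoeffding's inequality and a union bound over inputs, an average $\phi$ of $O(N2^{2\Delta})$ of them is within $2^{-\Delta-2}$ of the mixture everywhere.

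Let $D^*$ be uniform on the $2^{-\Delta}$ fraction of points where $\phi$ is largest. Integrating over thresholds, some set $E=\{\phi>x\}$ has

$$\Pr[\hat G(D)\in E]-D^*(E)\ge2^{-\Delta-1}.$$

Since $D^*(E)<1$, the set $E$ lies inside the support of $D^*$. Its uniform measure is therefore $2^{-\Delta}D^*(E)$. A uniform seed is mapped into $E$ with probability at least $2^{-\Delta}\Pr[\hat G(D)\in E]$.

So a circuit of size $2^{3\Delta}\mathrm{poly}(N)$ distinguishes $\hat G$ from uniform with advantage $2^{-2\Delta-1}$. A hybrid argument over the columns gives advantage $2^{-2\Delta-1}/B$ against $G$. As $\Delta\le\alpha N/4$, this contradicts Definition 5.1. ∎

PROOF OF THEOREM 5.3 Consider one thread. The *view* of round $i$ is $\omega_i=(K^0,Y^0,K^1,Y^1)$. All readings of that round can be simulated from its view.

*An ideal thread.* We define a process in which, given $\omega_0,\dots,\omega_{i-1}$, the halves of round $i$ are independent and dense. Round 0 is uniform. Suppose that round $i$ is defined, and condition on $\omega_0,\dots,\omega_i$. The keys $K^0,K^1$ are now fixed, and $X^0,X^1$ remain independent. Hence $z^0$ and $z^1$ are independent, and Lemma 5.5 applies to each.

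Let $D_\sigma$ be a dense distribution nearest to that of $z^\sigma$, and let $D'_\sigma$ be given by Lemma 5.6. Draw the halves of round $i+1$ independently from $D'_0$ and $D'_1$.

*Comparison with the real thread.* Let $T\le2^{\Delta/4}$. Consider a circuit of size at most $2^{\Delta/2}$ that sees $\omega_0,\dots,\omega_T$ and the value of round $T$. Hybrid $i$ follows the ideal process through round $i$ and the real rules afterwards.

For $i<T$, hybrids $i$ and $i+1$ give the same distribution to $\omega_0,\dots,\omega_i$. Given these views, the rest of the circuit's input is computed from the value of round $i+1$ and independent coins. With the coins fixed, this takes $O(NT)$ gates. Replace the two halves one at a time. Lemmas 5.5 and 5.6 bound the advantage between the hybrids by $2(2^{1-\Delta/2}+2^{-\Delta})$. Summing over $i$, the real and ideal threads are distinguished with advantage at most $6\cdot2^{-\Delta/4}$.

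*Estimation.* Take an estimator for $s_t$, with both $t$ and its size at most $2^{\Delta/4}$. At time $t$, the last stage holds a round $T\le t$ of some thread. Fix the other threads and the coins used to simulate readings. Let $\mathcal E$ be the event that the estimator gets the encoding of $X^0_v$ in that stage right for at least half of the objects. A circuit of size $2^{\Delta/2}$ can check $\mathcal E$.

In the ideal thread, condition on the earlier views, on half 1, and on its readings. The estimate is then a function of $(K^0,Y^0)$, and $(X^0,K^0)$ is dense. If this pair were uniform, the estimate would be right on a given set $S$ of at least $N/2$ objects with probability at most $\mathbb E\prod_{v\in S}\gamma_v\le2^{-BN}$. So $\mathcal E$ has ideal probability at most $2^{\Delta+N-BN}\le2^{-N}$.

Its real probability is thus $2^{-\Omega(N)}$. Outside $\mathcal E$, at least $N/2=n/(2\Pi)$ fluents are wrong. The family is opaque.

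*Width.* For part 1, Assumption B gives $(rd+1)^{1/\ell}\to1/(1-p)$ as $\ell\to\infty$. Choose $\ell$ so that this quantity is below $\lambda$, and use (4).

For a noisy sensor, $r$, $d$ and $\alpha$ do not depend on $\ell$. So $B=O(\ell)$ and $\ln\Pi=O(\ell)$. Taking $\ell=\lceil\sqrt L\rceil$ in (4) proves part 2. Taking $\ell$ with $(rd+1)^{1/\ell}<\lambda$ proves part 3. ∎

## 6 Conclusions

We studied deterministic domains with bounded parent sets and independent sensors. There, the width of explanations governs the worst-case cost of learning while filtering. Below the thresholds, the model need not be known, and neither memory nor abstentions grow with the run. Above them, under our cryptographic assumptions, knowing the model does not make tracking feasible.

### 6.1 Criticism and Future Directions

**Constants:** The degree of our polynomial depends on $k$, $L$, $V$ and the sensor. It is large for weak sensors and near the thresholds. We do not claim a practical implementation.

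**Scope:** We do not cover fluents that are never sensed, sensing that depends on location, or existential preconditions of unbounded fan-in. Nor do we cover controllers that inspect raw readings. Our learner predicts states and does not decide arbitrary queries about all consistent models.

**Open Questions:** The boundary case $\lambda(1-p)=1$ remains open, as does the gap between $c$ and $C$. We also do not know whether generators with only polynomial security give the corresponding superpolynomial lower bounds.
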